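# The Exact Error of Weighted Distance Weighted Discrimination in High Dimensions

Claude

*Autonomous unpublished manuscript*

Weighted Distance Weighted Discrimination (wDWD) is a linear classifier for unbalanced data. Its high-dimensional, low sample-size theory gives a threshold that decides whether a class error tends to zero or to one. This article determines the error itself. We show that wDWD has the same asymptotic errors as a hyperplane orthogonal to the line joining the class centroids, at a position given by one scalar equation. For Gaussian classes with well-conditioned covariance matrices, this holds for all growing sample sizes of smaller order than the dimension, however unbalanced. It is uniform in the weights and the penalty parameter, except near a set where the intercept can fail to be unique. A version under four moments is also proved. The equation contains the known cut-off formula as its noise-free case. It yields consistent error estimates and data-driven weights that asymptotically minimize the larger class error.

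KEY WORDS: Geometric representation; High dimensional, low sample-size data; Misclassification probability; Optimal weights; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) chooses a hyperplane by minimizing a sum of reciprocal distances. It was designed for high-dimensional, low sample-size (HDLSS) data, in which the dimension $d$ exceeds the sample size $n$. Its intercept is sensitive to the class sizes $n_+$ and $n_-$, and Qiao et al. (2010) introduced class weights $w_+$ and $w_-$ to compensate.

The main asymptotic result for weighted DWD (wDWD) is theorem 5 of Qiao et al. (2010), which builds on Hall, Marron, and Neeman (2005). Let $\boldsymbol\delta$ be the difference of the class means and $\boldsymbol\Sigma_\pm$ the covariance matrices, and put
$$T_\pm=\frac{\operatorname{tr}\boldsymbol\Sigma_\pm}{n_\pm},\qquad \rho=\left(\frac{w_+n_+}{w_-n_-}\right)^{1/2}.$$
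For fixed $n_\pm$ and $d\to\infty$, the error on the positive class tends to zero if $(\|\boldsymbol\delta\|^2+T_--T_+/\rho)/d$ has a positive limit, and to one if the limit is negative. The theorem does not describe errors between these extremes, nor the effect of the penalty parameter $C$.

Qiao and Zhang (2015) carried this type of analysis to a wider family of classifiers. Egashira, Yata, and Aoshima (2021) studied the HDLSS bias of DWD, proved consistency of a bias-corrected version, and proposed a choice of weights. Wang et al. (2022) bounded the error of a weighted reciprocal-loss classifier without intercept, for $d$ at least of order $n^3\log n$. Exact errors of margin-based classifiers are available for Gaussian mixtures when $n/d$ has a positive limit (Huang and Yang 2019; Kini et al. 2021; Loureiro et al. 2021; Lyu, Zhou, and Zhong 2025). For margin-adjusted support vector machines, Lyu, Zhou, and Zhong (2025) also gave zero–one laws under severe imbalance, and Mor and Carmon (2025) gave error approximations based on the expected Gram matrix.

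In this article we find the asymptotic error of wDWD when $n$ is of smaller order than $d$. This requires locating the hyperplane to within a vanishing fraction of the noise in a test score, while the distance between the centroids diverges on that scale. The main result, Theorem 4, holds uniformly in the weights and in $C$. Its cut-off point can differ substantially from the known one. In the example of Section 3.4, the known cut-off predicts a minority error of 2.3%, whereas the true limit exceeds 50%. Weights computed from the new equation restore 2.3%.

Several ingredients come from earlier work. Describing training margins by a proximal map of a Gaussian variable is standard when $n$ is proportional to $d$ (El Karoui et al. 2013; Loureiro et al. 2021). Nearly diagonal Gram matrices are a common tool for interpolating classifiers (Cao, Gu, and Belkin 2021). The trace correction in our weighting scheme is the one used for centroid classifiers by Chan and Hall (2009) and Aoshima and Yata (2014). The main new steps are an inequality for the wDWD dual variables and a stability bound for the scalar equation, which remains effective when its slope tends to zero.

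Section 2 presents the scalar equation and the weighting scheme. Section 3 states the theoretical results, and Section 4 concludes. All proofs are in the Appendix.

## 2. WEIGHTED DWD

The training data are $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $n_k$ points in class $k\in\{+,-\}$. We write $\langle\cdot\rangle_k$ for the average over class $k$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$, and $\mathsf E$ denotes expectation over $Z$ with the data held fixed.

### 2.1 Formulation

Let $0<C<\infty$ and $c=C^{-1/2}$. By section 4.3.1 of Qiao et al. (2010), wDWD classifies by the sign of $f(\mathbf x)=\mathbf x'\boldsymbol\omega+b$, where $(\boldsymbol\omega,b)$ solves
$$\min_{\|\boldsymbol\omega\|\le1,\ b}\ \sum_k w_kn_k\langle V(r)\rangle_k,\qquad r_i=y_if(\mathbf x_i),\qquad V(r)=\begin{cases}2/c-r/c^2&\text{if } r\le c\\ 1/r&\text{if } r>c.\end{cases}\tag{1}$$
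The problem depends on the weights and the penalty only through $(\rho,c)$. Our results apply to any minimizer. We denote by $e_k$ the probability, given the training data, that a new point from class $k$ is misclassified.

Let $\bar{\mathbf x}_\pm$ be the class centroids, and put $\mathbf v_0=\bar{\mathbf x}_+-\bar{\mathbf x}_-$, $\hat D=\|\mathbf v_0\|$ and $\boldsymbol\omega_0=\mathbf v_0/\hat D$. The *centroid rule with cut-off* $\alpha$ has discriminant function
$$f_\alpha(\mathbf x)=\boldsymbol\omega_0'(\mathbf x-\bar{\mathbf x}_-)-\alpha .$$
The threshold of Qiao et al. (2010) comes from approximating $f$ by $f_\alpha$ with $\alpha=\hat D/(1+\rho)$, which is their equation (13).

### 2.2 The Cut-Off Equation

Given $\sigma,\vartheta>0$, consider the following equations for a positive random variable $p=p(Z)$:
$$p=\left[\frac{h}{\max\{c,\ \alpha+\sigma Z+\vartheta(p-1)\}}\right]^2,\qquad \mathsf Ep=1,\tag{2}$$
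$$h=(\hat D-\alpha)/\rho .\tag{3}$$
Here $p$ represents the dual weight of a point in the negative class. The term $\sigma Z$ is the scatter of that class along the centroid line. The term $\vartheta(p-1)$ is the extra margin that a point gains through its own influence on the direction. If we set $\sigma=0$, then $p=1$ and $\hat D-\alpha=\rho\max(c,\alpha)$. This gives $\alpha=\hat D/(1+\rho)$ exactly when that value is at least $c$.

To solve (2), let $\psi(y;\Gamma)$, for $\Gamma>0$, be the unique $\theta>0$ with $\theta\max(c,y+\theta)^2=\Gamma$. The function $\psi$ is continuous, is at most $\Gamma/c^2$, and increases strictly from $0$ to $\infty$ with $\Gamma$. It is nonincreasing in $y$. It is also 1-Lipschitz in $y$, because $r=y+\psi$ solves $r-\Gamma/\max(c,r)^2=y$ and so increases with $y$. The first equation in (2) says that
$$\vartheta p=\psi(\alpha-\vartheta+\sigma Z;\ \vartheta h^2).\tag{4}$$
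Thus $\mathsf Ep$ is continuous, is nonincreasing in $\alpha$, and increases strictly from $0$ to $\infty$ with $h$. It follows that (2) determines a unique $h>0$ for each $\alpha$, and that (2) and (3) together determine a unique $\alpha<\hat D$.

### 2.3 A Data-Driven Weighting Scheme

Let $\mathbf S_k$ be the unbiased sample covariance matrix of class $k$, and define
$$\hat t_k=\frac{\operatorname{tr}\mathbf S_k}{n_k\hat D},\qquad \hat s_k^2=\boldsymbol\omega_0'\mathbf S_k\boldsymbol\omega_0,\qquad \hat g=\hat D-\hat t_+-\hat t_- .$$
For a given $C$, we propose the following weights.

*Step 1.* Compute $\hat\alpha=\hat t_-+\hat g\hat s_-/(\hat s_++\hat s_-)$. If $\hat\alpha>\hat D/2$, exchange the class labels, which replaces $\hat\alpha$ by $\hat D-\hat\alpha$.

*Step 2.* Solve (2) for $h$, with $(\alpha,\sigma,\vartheta)=(\hat\alpha,\hat s_-,\hat t_-)$.

*Step 3.* Set $w_+/w_-=(n_-/n_+)(\hat D-\hat\alpha)^2/h^2$.

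The scheme needs only a one-dimensional root search, after which wDWD is fitted once.

## 3. THEORETICAL RESULTS

All limits are taken as $d\to\infty$, and the sample sizes may depend on $d$.

### 3.1 Geometric Representation

Let $\boldsymbol\mu_k$ and $\boldsymbol\Sigma_k=\mathbf V_k\boldsymbol\Lambda_k\mathbf V_k'$ be the mean and the eigendecomposed covariance matrix of class $k$. Put $\mathbf A_k=\mathbf V_k\boldsymbol\Lambda_k^{1/2}$ and $\boldsymbol\delta=\boldsymbol\mu_+-\boldsymbol\mu_-$. Let $\lambda$ be the largest eigenvalue of the two covariance matrices.

**Assumption 1.** The observations are independent, and identically distributed within each class. In addition:

(i) A point from class $k$ has the form $\boldsymbol\mu_k+\mathbf A_k\mathbf z$, where $\mathbf z$ has independent entries with mean 0, variance 1, and uniformly bounded fourth moments.

(ii) $\operatorname{tr}\boldsymbol\Sigma_+\asymp\operatorname{tr}\boldsymbol\Sigma_-$ and $\|\boldsymbol\delta\|^2=O(\operatorname{tr}\boldsymbol\Sigma_+)$.

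(iii) $n\lambda=o(\operatorname{tr}\boldsymbol\Sigma_+)$.

For fixed $n$, condition (iii) is equivalent to the sphericity condition of Qiao et al. (2010). Assumption 1 therefore covers their setting, with their moment bound read as a bound on $\mathbf z$, as in their proofs. When the eigenvalues lie between two positive constants, (iii) says that $n=o(d)$.

Write $\boldsymbol\varepsilon_i=y_i(\mathbf x_i-\boldsymbol\mu_{y_i})$. The following form of the geometric representation follows from standard random matrix bounds.

**Theorem 1.** Let $\mathbf G$ be the Gram matrix of the vectors $\boldsymbol\varepsilon_i/(\operatorname{tr}\boldsymbol\Sigma_{y_i})^{1/2}$, together with $\boldsymbol\delta/\|\boldsymbol\delta\|$ if $\boldsymbol\delta\ne\mathbf 0$. Under Assumption 1, the operator norm of $\mathbf G-\mathbf I$ tends to 0 in probability.

The population versions of the quantities in Section 2.3 are
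$$D^2=\|\boldsymbol\delta\|^2+T_++T_-,\qquad t_k=T_k/D,\qquad g=\|\boldsymbol\delta\|^2/D,$$
$$s_k^2=\frac1{D^2}\left\{\boldsymbol\delta'\boldsymbol\Sigma_k\boldsymbol\delta+\frac{\operatorname{tr}(\boldsymbol\Sigma_k\boldsymbol\Sigma_+)}{n_+}+\frac{\operatorname{tr}(\boldsymbol\Sigma_k\boldsymbol\Sigma_-)}{n_-}\right\}.$$
Put $s=\max(s_+,s_-)$. This is the noise level of a test score, and $s^2\le\lambda=o(T_k)$. We also fix a constant $\chi>1$, which may be arbitrarily close to 1.

### 3.2 The Error Near the Known Threshold

We first give conditions under which the known cut-off is accurate on the scale $s$.

**Theorem 2.** Let Assumption 1 hold, and label the classes so that $\rho\ge1$. Put $\alpha_0=D/(1+\rho)$, and suppose that
$$\alpha_0\ge\chi c\qquad\text{and}\qquad t_-(\alpha_0+t_-)^2/s^3\to\infty.\tag{5}$$
Then, for a new point $\mathbf x_0$ from either class,
$$E\big[\{f(\mathbf x_0)-f_{\hat D/(1+\rho)}(\mathbf x_0)\}^2\mid\text{training data}\big]=o_P(s^2).$$

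The first condition in (5) keeps $C$ in the range where $\hat D/(1+\rho)$ solves the noise-free equation. The second holds whenever $\rho$ is bounded.

Let $\pi_+=\rho/(1+\rho)$ and $\pi_-=1/(1+\rho)$. By Theorem 2 and Lemma A.1, a new positive point has score $\pi_+D-t_++O_P(s)$, and
$$\pi_+D-t_+=\frac{\pi_+}{D}\left(\|\boldsymbol\delta\|^2+T_--T_+/\rho\right).$$
The negative class is similar. Since $s=o(D)$, this recovers the threshold of Qiao et al. (2010). To obtain error probabilities we add one condition.

**Assumption 2.** $\lambda=O\{\min(s_+^2,s_-^2)\}$.

It holds, for example, when all eigenvalues lie between two positive constants.

**Corollary 3.** In Theorem 2, suppose also that Assumption 2 holds, the classes are Gaussian, and $(\rho,c)$ is nonrandom. Whether the sample sizes are fixed or growing,
$$Ee_k=\Phi\left(-\frac{\pi_kD-t_k}{(s_k^2+\nu_k^2)^{1/2}}\right)+o(1),$$
where
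$$\begin{aligned}D^2\nu_+^2={}&(\pi_+-\pi_-)^2\left\{\frac{\boldsymbol\delta'\boldsymbol\Sigma_+\boldsymbol\delta}{n_+}+\frac{\operatorname{tr}(\boldsymbol\Sigma_+\boldsymbol\Sigma_-)}{n_+n_-}\right\}+\frac{4\pi_+^2\boldsymbol\delta'\boldsymbol\Sigma_-\boldsymbol\delta}{n_-}\\&+\frac{2\pi_-^2\operatorname{tr}\boldsymbol\Sigma_+^2}{n_+^2}+\frac{2\pi_+^2\operatorname{tr}\boldsymbol\Sigma_-^2}{n_-^2},\end{aligned}$$
and $\nu_-$ is obtained by exchanging the subscripts.

### 3.3 The Error for General Weights and Penalties

We now remove (5). Define
$$\mathcal A=\Big\{(\rho,c):\ \rho\ge\tfrac12,\ c>0,\ \ \rho\max\Big(c,\frac D{1+\rho}\Big)\ge\chi c\Big\}.$$
By exchanging labels one can always arrange $\rho\ge1$. Among such pairs, $\mathcal A$ omits only some with $\rho<\chi$ and $c>D/(2\chi)$. An exclusion of this kind is needed. If $\rho=1$ and $c$ exceeds the diameter of the data, the objective in (1) is constant in $b$ as the hyperplane moves across the data.

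**Theorem 4.** Let Assumptions 1 and 2 hold, and let $n_-\to\infty$. Suppose that either

(a) the classes are Gaussian, or

(b) $\|\mathbf A_k'\boldsymbol\delta\|_\infty=o(Ds)$ for both $k$, and $D^2=O(T_-)$.

Let $\alpha=\alpha(\rho,c)$ solve (2) and (3), with $(\sigma,\vartheta)$ equal to either $(s_-,t_-)$ or $(\hat s_-,\hat t_-)$. Then
$$\sup_{(\rho,c)\in\mathcal A}\left\{\left|e_+-\Phi\Big(-\frac{f_\alpha(\boldsymbol\mu_+)}{s_+}\Big)\right|+\left|e_--\Phi\Big(\frac{f_\alpha(\boldsymbol\mu_-)}{s_-}\Big)\right|\right\}\to0\quad\text{in probability.}$$

In case (a) there is no lower bound on the signal and no restriction on $n_-/n_+$, and $n_+$ may stay fixed. Case (b) needs only four moments. It covers comparable class sizes with $\|\boldsymbol\delta\|^2=O(T_-)$, the scale of the known threshold. Since the convergence is uniform, the weights and $C$ may be chosen within $\mathcal A$ using the training data.

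**Corollary 5.** In Theorem 4, suppose also that $n_+\to\infty$, and take $(\sigma,\vartheta)=(\hat s_-,\hat t_-)$. Then, uniformly on $\mathcal A$,
$$e_+=\Phi\Big(\frac{\hat t_++\alpha-\hat D}{\hat s_+}\Big)+o_P(1),\qquad e_-=\Phi\Big(\frac{\hat t_--\alpha}{\hat s_-}\Big)+o_P(1).\tag{6}$$
The same holds with all hats removed, both in (6) and in the definition of $\alpha$.

The first form estimates both errors without fitting wDWD. The second is a deterministic formula for them.

### 3.4 Optimal Weights

The Maximal Within Group Error of Qiao et al. (2010) is $\max(e_+,e_-)$. The scheme of Section 2.3 minimizes it asymptotically.

**Theorem 6.** Suppose that the hypotheses of Theorem 4 hold for both labelings of the classes, and put $e^*=\Phi\{-g/(s_++s_-)\}$. Then, for either labeling,
$$\inf_{(\rho,c)\in\mathcal A}\max(e_+,e_-)\ge e^*-o_P(1).$$
For any penalty with $D\ge2\chi c$, the weights of Section 2.3 give $e_k=e^*+o_P(1)$ for both $k$.

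As an example, take Gaussian classes with $\boldsymbol\Sigma_\pm=\mathbf I_d$, and let
$$n_+\sim d^{1/2},\qquad n_-\sim d^{9/10},\qquad \|\boldsymbol\delta\|^2=4d^{1/4},\qquad C=10^4 .$$
Then $s_\pm=1$, $g\to4$ and $t_-\to0$. The known cut-off suggests choosing $\rho$ so that $D/(1+\rho)=t_-+g/2$, and it then predicts that both errors tend to $\Phi(-2)\approx0.023$.

With this $\rho$ and any fixed $\alpha$, (3) gives $h\to2$, so $\mathsf Ep\to4\,\mathsf E\max(c,\alpha+Z)^{-2}$. At $\alpha=4$ this limit is at least $4\cdot10^4\,\Phi(-4)>1$. The root therefore converges to some $\alpha_\infty>4$, and Corollary 5 gives $e_+\to\Phi(\alpha_\infty-4)>1/2$. By Theorem 6, the proposed weights attain $\Phi(-2)$ for both classes with the same $C$.

## 4. CONCLUSION

This article makes three contributions. First, it determines the error of wDWD across the transition at the known threshold, including at fixed sample sizes. Second, it shows that one scalar equation governs the error uniformly in the weights and the penalty, also where the known cut-off is inaccurate. Third, it turns that equation into error estimates and asymptotically optimal data-driven weights.

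The results give no rates of convergence, and we have not studied finite-sample performance. For non-Gaussian data we do not determine the error when both (5) and condition (b) fail. Covariance matrices with dominant eigenvalues are also outside our assumptions.

## APPENDIX

Multiplying the data and $c$ by a common constant does not change the classifier, so we take $s=1$. Then $\lambda\ge1$, $T_k/\lambda\to\infty$ and $D\to\infty$. The letter $K$ denotes constants that may change from line to line. Write $\bar{\boldsymbol\varepsilon}_k=\langle\boldsymbol\varepsilon\rangle_k$, so that $\mathbf v_0=\boldsymbol\delta+\bar{\boldsymbol\varepsilon}_++\bar{\boldsymbol\varepsilon}_-$. Let $\boldsymbol\varepsilon_0$ be the signed noise of a new point from class $k$.

For $\mathbf z$ as in Assumption 1, a vector $\mathbf a$ and a symmetric matrix $\mathbf B$, direct expansion gives
$$E(\mathbf a'\mathbf z)^4\le K\|\mathbf a\|^4,\qquad \operatorname{var}(\mathbf z'\mathbf B\mathbf z)\le K\operatorname{tr}\mathbf B^2.\tag{A.1}$$

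### Proof of Theorem 1

Let $\varrho=\lambda/\min_k\operatorname{tr}\boldsymbol\Sigma_k$, so that $n\varrho\to0$. Let $\mathbf M$ have columns $\boldsymbol\varepsilon_i/(\operatorname{tr}\boldsymbol\Sigma_{y_i})^{1/2}$. Fix $\ell\ge1$. Split each underlying entry $z$ into the centered versions of $zI[|z|\le\ell]$ and $zI[|z|>\ell]$, and write $\mathbf M=\mathbf M_1+\mathbf M_2$ accordingly. The second part has variance at most $K/\ell^2$ and fourth moment at most $K$.

For a unit vector $\mathbf a\in\mathbb R^n$, $\|\mathbf M_1\mathbf a\|^2$ is a quadratic form in independent, centered, bounded variables. Its matrix $\mathbf B$ is positive semidefinite with trace 1 and norm at most $\varrho$. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), it deviates from its mean by more than $x\in(0,1)$ with probability at most
$$2\exp\{-c_\ell\min(x^2/\operatorname{tr}\mathbf B^2,\ x/\|\mathbf B\|)\}\le2\exp(-c_\ell x^2/\varrho),$$
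where $c_\ell>0$ depends only on $\ell$. A union bound over a $1/4$-net of size at most $9^n$ gives $\|\mathbf M_1'\mathbf M_1-E\mathbf M_1'\mathbf M_1\|=o_P(1)$. The matrix $E\mathbf M_1'\mathbf M_1$ is diagonal, with diagonal entries within $K/\ell$ of 1.

Latała (2005) proved that a matrix with independent centered entries $X_{ij}$ has expected norm at most
$$K\Big\{\max_i\Big(\sum_jEX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EX_{ij}^4\Big)^{1/4}\Big\}.$$
Apply this to each class block of $\mathbf M_2$, after rotating by $\mathbf V_k'$. The result is $E\|\mathbf M_2\|\le K\{1/\ell+(n\varrho)^{1/2}+(n\varrho)^{1/4}\}$. Letting $d\to\infty$ and then $\ell\to\infty$ gives $\|\mathbf M'\mathbf M-\mathbf I\|=o_P(1)$. Finally, $E\|\mathbf M'\boldsymbol\delta\|^2\le n\varrho\|\boldsymbol\delta\|^2$. ∎

### Preliminary Lemmas

For $i$ in class $k$, a superscript $(i)$ on a vector means that its term $\boldsymbol\varepsilon_i/n_k$, if present, is deleted. Put $n_0=\min(n_+,n_-)$ and
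$$\zeta_i=\frac1D\sum_{\mathbf a\in\{\boldsymbol\delta,\bar{\boldsymbol\varepsilon}_+,\bar{\boldsymbol\varepsilon}_-\}}|\boldsymbol\varepsilon_i'\mathbf a^{(i)}|,\qquad Y_i=\frac{\|\boldsymbol\varepsilon_i\|^2-\operatorname{tr}\boldsymbol\Sigma_k}{n_kD},\qquad \varpi_k=\frac{\operatorname{tr}\boldsymbol\Sigma_k^2}{n_kD\operatorname{tr}\boldsymbol\Sigma_k}.$$

**Lemma A.1.** Let Assumption 1 hold.

(i) We have $\langle\zeta^4\rangle_k=O_P(1)$, $\langle Y^2\rangle_k=O_P(t_k\varpi_k)$ and $\langle(\boldsymbol\delta'\boldsymbol\varepsilon)^4\rangle_k=O_P(\lambda^2\|\boldsymbol\delta\|^4)$. Also $t_k\varpi_k\le1/n_k$, $\varpi_k\le\lambda/D$ and $\varpi_k\to0$.

(ii) The differences $\hat D-D$, $\boldsymbol\omega_0'\boldsymbol\delta-g$ and $\boldsymbol\omega_0'\bar{\boldsymbol\varepsilon}_k-t_k$ are $O_P(n_0^{-1/2})$. If $n_k\ge2$, so is $\hat t_k-t_k$, and $\hat t_k/t_k=1+o_P(1)$.

(iii) Let Assumption 2 hold, and suppose that the classes are Gaussian or that $\|\mathbf A_k'\boldsymbol\delta\|_\infty=o(D)$. Then $\mathbf v_0'\boldsymbol\Sigma_k\mathbf v_0/D^2=s_k^2+O_P(1/D)$. Given the data, the law of $\mathbf v_0'\boldsymbol\varepsilon_0/D$ is within $o_P(1)$ of $\mathrm N(0,s_k^2)$ in Kolmogorov distance.

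*Proof.* (i) By independence and both parts of (A.1),
$$E(\boldsymbol\varepsilon_i'\mathbf a^{(i)})^4\le K(E\mathbf a'\boldsymbol\Sigma_k\mathbf a)^2\le KD^4 .$$
The other two moment bounds are immediate from (A.1). The bounds on $\varpi_k$ follow from $\operatorname{tr}\boldsymbol\Sigma_k^2\le n_kD^2$ and $\operatorname{tr}\boldsymbol\Sigma_k^2\le\lambda\operatorname{tr}\boldsymbol\Sigma_k$. In particular, their product gives $\varpi_k^2\le\lambda/\operatorname{tr}\boldsymbol\Sigma_k$.

(ii) Each of $\boldsymbol\delta'\bar{\boldsymbol\varepsilon}_k$, $\bar{\boldsymbol\varepsilon}_+'\bar{\boldsymbol\varepsilon}_-$ and $\|\bar{\boldsymbol\varepsilon}_k\|^2-T_k$ has mean 0 and variance at most $KD^2/n_k$. This gives the first three bounds. Moreover,
$$\frac{\operatorname{tr}\mathbf S_k}{n_k}=\frac{n_kT_k+n_kD\langle Y\rangle_k-\|\bar{\boldsymbol\varepsilon}_k\|^2}{n_k-1}=T_k+O_P(D/n_k),$$
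and $D/n_k=o(T_k)$ because $D^2=O(\operatorname{tr}\boldsymbol\Sigma_k)$.

(iii) Now $\lambda=O(1)$ and $s_k\asymp1$. The variable $\mathbf v_0'\boldsymbol\Sigma_k\mathbf v_0$ has mean $D^2s_k^2$, and its variance is at most $K\lambda^2D^2$ by (A.1). This settles the Gaussian case. Otherwise, $\|\mathbf A_k'\boldsymbol\delta\|_4^4\le\|\mathbf A_k'\boldsymbol\delta\|_\infty^2D^2=o(D^4)$, and for either class $j$,
$$E\|\mathbf A_k'\bar{\boldsymbol\varepsilon}_j\|_4^4\le K\lambda^2\operatorname{tr}(\boldsymbol\Sigma_k\boldsymbol\Sigma_j)/n_j=O(D^2).$$
Hence $\|\mathbf A_k'\mathbf v_0\|_4=o_P(D)$, and Lyapunov's theorem applies conditionally. ∎

Let $\xi_i=\mathbf v_0'(\boldsymbol\varepsilon_i-\bar{\boldsymbol\varepsilon}_k)/D$ for $i$ in class $k$. Divide the real line into $n_k$ intervals of equal normal probability, and assign the $j$th interval to the point with the $j$th smallest $\xi_i$. Every quantity indexed by class $k$ then becomes a function of $Z$, whose expectation under $\mathsf E$ is its class average. For $\gamma\ge0$ put
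$$N_\gamma(X)=\mathsf E(|X|-\gamma)_+^2 .$$
Then $N_{\gamma+\gamma'}(X+X')\le2N_\gamma(X)+2N_{\gamma'}(X')$, and $N_\gamma(xZ)\le3x^4/\gamma^2$ for $\gamma>0$.

**Lemma A.2.** Under the conditions of Lemma A.1(iii), let $n_k\to\infty$. Then $N_0(\xi-s_kZ)$ and $\hat s_k-s_k$ are $o_P(1)$. For Gaussian classes and each $\gamma>0$,
$$N_\gamma(\xi-s_kZ)=o_P(1/n_k)+O_P(D^{-2}),\qquad \hat s_k-s_k=O_P(n_k^{-1/2}+D^{-1}).$$

*Proof.* The $\xi_i$ are the centered values of $Y_i+\boldsymbol\varepsilon_i'\mathbf v_0^{(i)}/D$, and $\langle Y^2\rangle_k=o_P(1)$. Consider the variables $\boldsymbol\varepsilon_i'\mathbf v_0^{(i)}/D$ for two distinct indices. Deleting both points from $\mathbf v_0$ changes them by $O(n_k^{-1/2})$ in $L^2$. We may then replace the two noise vectors by fresh copies without changing the joint law, and restore the deleted terms at the same cost.

By Lemma A.1(iii), the two variables are therefore asymptotically independent $\mathrm N(0,s_k^2)$. Chebyshev's inequality gives convergence of the empirical distribution function. The bound on $\langle\zeta^4\rangle_k$ strengthens this to convergence in the quadratic Wasserstein distance, which our monotone coupling attains. Since $\hat s_k^2=\{n_k/(n_k-1)\}(D/\hat D)^2\langle\xi^2\rangle_k$, the first claim follows.

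For Gaussian data the residuals are independent of the centroids. Given the centroids, the $\xi_i$ are thus distributed as $\tilde s(z_i-\bar z)$, where the $z_i$ are independent standard normal and $\tilde s^2=\mathbf v_0'\boldsymbol\Sigma_k\mathbf v_0/D^2$. This gives the rate for $\hat s_k$.

Write $m=n_k$, and let $q$ be the empirical quantile function of the $z_i$. Represent uniform order statistics as ratios of partial sums of exponential variables. The strong law then shows that $\Phi(q(x))/x$ and its reciprocal are $O_P(1)$, uniformly on $[1/m,1/2]$. For fixed $K$, $\Phi^{-1}(Kx)-\Phi^{-1}(x)\to0$ as $x\to0$. Together with symmetry and the Glivenko–Cantelli theorem, this gives
$$\sup_{1/m\le x\le1-1/m}|q(x)-\Phi^{-1}(x)|=o_P(1).$$
For $x<1/m$ we have $|q(x)-\Phi^{-1}(x)|\le o_P(1)+\Phi^{-1}(1/m)-\Phi^{-1}(x)$. The square of the last difference has integral $o(1/m)$ over $(0,1/m)$. The upper tail is symmetric. Finally, $\bar z=o_P(1)$ and $\tilde s-s_k=O_P(1/D)$. ∎

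The bounds so far do not involve $(\rho,c)$, and we need only countably many values of $\gamma$. Hence, on events of probability arbitrarily close to 1, they all hold with nonrandom $O$ and $o$ terms. In Lemma A.3 and the proofs of Theorems 2 and 4, we take an arbitrary sequence of samples from these events and an arbitrary sequence $(\rho,c)\in\mathcal A$, and argue deterministically. This gives the stated uniformity.

For a minimizer of (1) and $i$ in class $k$, define
$$h_k=\langle\max(c,r)^{-2}\rangle_k^{-1/2}\ge c,\qquad p_i=\frac{h_k^2}{\max(c,r_i)^2},\qquad u_i=p_i-1,$$
so that $\langle u\rangle_k=0$. Put $\boldsymbol\Delta=\sum_k\langle u\boldsymbol\varepsilon\rangle_k$, $\mathbf v=\mathbf v_0+\boldsymbol\Delta$ and $L=\|\mathbf v\|$. Let $\bar r_k=\langle r\rangle_k$ and $m_\pm=\pm f(\boldsymbol\mu_\pm)$. Then
$$r_i=m_k+\boldsymbol\omega'\boldsymbol\varepsilon_i,\qquad m_-=\bar r_--\boldsymbol\omega'\bar{\boldsymbol\varepsilon}_-,\qquad m_+=\boldsymbol\omega'\boldsymbol\delta-m_- .\tag{A.2}$$
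The last two identities also hold for $\pm f_\alpha(\boldsymbol\mu_\pm)$, with $(\alpha,\boldsymbol\omega_0)$ in place of $(\bar r_-,\boldsymbol\omega)$. Finally, set
$$Q_k=t_k\langle u^2\rangle_k-\langle ur\rangle_k,\qquad R_k=\langle|u|(\zeta+|Y|)\rangle_k,\qquad R=R_++R_-,$$
$$B_k=\min\left\{\frac1{t_k},\ \frac1{t_k^{1/3}},\ \frac1{h_k+t_k}+\frac1{t_k(h_k+t_k)^2}\right\}.$$

**Lemma A.3.** Under Assumption 1, the following hold for large $d$.

(i) We have $\boldsymbol\omega=\mathbf v/L$, $h_+=\rho h_-$, $Q_k\ge0$, $Q_++Q_-\le2R$ and $R_k\le Q_k/4+O(B_k+\varpi_k)$. Consequently $R=O\{\sum_k(B_k+\varpi_k)\}=o(D/\lambda)$.

(ii) We have $L=\hat D+O(R)$ and $\lambda\|\boldsymbol\omega-\boldsymbol\omega_0\|^2\to0$. For $\mathbf a\in\{\boldsymbol\delta,\bar{\boldsymbol\varepsilon}_+,\bar{\boldsymbol\varepsilon}_-\}$,
$$(\boldsymbol\omega-\boldsymbol\omega_0)'\mathbf a=\boldsymbol\Delta'\mathbf a/L+O(|\boldsymbol\omega_0'\mathbf a|R/D)=O(R).$$

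(iii) We have $h_-\ge\{1-o(1)\}D/(1+\rho)$, $h_+\ge D/4$, $B_+=O(1/D)$, and
$$h_+=\bar r_++O(R)=\hat D-\bar r_-+O(R).$$

*Proof.* (i) By Theorem 1 and $\langle p^2\rangle_k\ge1$,
$$L\ge\{1-o(1)\}D,\qquad \|\boldsymbol\Delta\|^2=\{1+o(1)\}D\sum_kt_k\langle u^2\rangle_k.\tag{A.3}$$
Since $V'(r)=-\max(c,r)^{-2}$, stationarity in $b$ gives $w_+n_+/h_+^2=w_-n_-/h_-^2$, that is, $h_+=\rho h_-$. The gradient in $\boldsymbol\omega$ is then a negative multiple of $\mathbf v\neq\mathbf 0$, so $\boldsymbol\omega=\mathbf v/L$.

Let $\varphi(p)=(p-1)(1-p^{-1/2})=u^2/(p+\sqrt p)$. Then
$$\varphi(p)\ge\tfrac14\min(u^2,|u|),\qquad 0\le p^{-1/2}-1+\frac u2=\frac{(\sqrt p-1)^2(\sqrt p+2)}{2\sqrt p}\le\varphi(p).$$
We have $r_i=h_kp_i^{-1/2}-(c-r_i)_+$, and $u_i=h_k^2/c^2-1$ whenever $r_i<c$. Hence
$$-\langle ur\rangle_k=h_k\langle\varphi(p)\rangle_k+(h_k^2/c^2-1)\langle(c-r)_+\rangle_k\ge0,$$
$$-\frac{Q_k}{h_k^2/c^2-1}\le\bar r_k-h_k\le Q_k,\tag{A.4}$$
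where the lower bound is asserted when $h_k>c$.

Because $\langle u\rangle_k=0$, we have $\sum_{\mathbf a}|\mathbf a'\boldsymbol\Delta|\le DR$, the sum being over $\boldsymbol\delta,\bar{\boldsymbol\varepsilon}_+,\bar{\boldsymbol\varepsilon}_-$. For the same reason, $\mathbf v'\boldsymbol\Delta=L\sum_k\langle ur\rangle_k\le0$. By (A.3),
$$DR\ge-\mathbf v_0'\boldsymbol\Delta=\|\boldsymbol\Delta\|^2-\mathbf v'\boldsymbol\Delta\ge\{1-o(1)\}D(Q_++Q_-).$$

Within class $k$, write $\|u\|_q=\langle|u|^q\rangle_k^{1/q}$. Hölder's inequality and Lemma A.1 give $R_k\le K\|u\|_{4/3}+K(\varpi_kQ_k)^{1/2}$. We know that
$$\|u\|_1\le2,\qquad \|u\|_2^2\le Q_k/t_k,\qquad \langle\min(u^2,|u|)\rangle_k\le4Q_k/(h_k+t_k).$$
Now use $\|u\|_{4/3}\le\|u\|_2$ and $\|u\|_{4/3}\le\|u\|_1^{1/2}\|u\|_2^{1/2}$. Applied to $u$, these give the first two bounds below. Applied to $uI[|u|\le1]$ and $uI[|u|>1]$, respectively, they give the third:
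$$\|u\|_{4/3}\le K\min\left[\Big(\frac{Q_k}{t_k}\Big)^{1/2},\ \Big(\frac{Q_k}{t_k}\Big)^{1/4},\ \Big(\frac{Q_k}{h_k+t_k}\Big)^{1/2}\Big\{1+\Big(\frac{Q_k}{t_k}\Big)^{1/4}\Big\}\right].\tag{A.5}$$
Young's inequality yields $R_k\le Q_k/4+O(B_k+\varpi_k)$. Summing over $k$ gives the bound on $R$, because $B_k+\varpi_k\le2/t_k=o(D/\lambda)$.

(ii) Since $\mathbf v'\boldsymbol\Delta\le0$, we have $L\le\boldsymbol\omega'\mathbf v_0=\bar r_++\bar r_-\le\hat D$. Also $\hat D^2-L^2\le-2\mathbf v_0'\boldsymbol\Delta\le2DR$. So $L$ and $\bar r_++\bar r_-$ both equal $\hat D+O(R)$. Next, $\|\boldsymbol\omega-\boldsymbol\omega_0\|^2\le4\|\boldsymbol\Delta\|^2/\hat D^2=O(R/D)$. The last claim follows from $\boldsymbol\omega-\boldsymbol\omega_0=\{\boldsymbol\Delta+(\hat D-L)\boldsymbol\omega_0\}/L$ and $\|\mathbf a\|=O(D)$.

(iii) The upper bound in (A.4) gives $(1+\rho)h_-=h_++h_-\ge\{1-o(1)\}D$. Hence $h_+\ge D/4$, and $B_+=O(1/D)$ because $t_+D\to\infty$. As $h_-\ge c$, the definition of $\mathcal A$ gives $h_+\ge\{1-o(1)\}\chi c$. Both bounds in (A.4) therefore apply to the positive class, and $\bar r_+-h_+=O(R)$. ∎

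### Proof of Theorem 2

By (5), $(\rho,c)\in\mathcal A$. Lemma A.3(iii) and (5) give $B_\pm\to0$, so $R\to0$. They also give $h_-\ge\{1-o(1)\}\chi c$, so $\bar r_-=h_-+o(1)$ by (A.4). Together with $\rho h_-=\hat D-\bar r_-+o(1)$, this gives $\bar r_-=\hat D/(1+\rho)+o(1)$.

By (A.2) and Lemma A.3(ii), the two discriminant functions differ by $o(1)$ at $\boldsymbol\mu_\pm$. The conditional variance of their difference at $\mathbf x_0$ is at most $\lambda\|\boldsymbol\omega-\boldsymbol\omega_0\|^2\to0$. ∎

### Proof of Corollary 3

Put $M_k=\pi_k\|\mathbf v_0\|^2-\mathbf v_0'\bar{\boldsymbol\varepsilon}_k$. The signed score of the centroid rule at $\boldsymbol\mu_k$ is $M_k/\hat D$. Theorem 2 and Lemma A.1 therefore give $e_k=\Phi\{-M_k/(Ds_k)\}+o_P(1)$. Expanding $\mathbf v_0$ shows that $M_k/D$ has mean $\pi_kD-t_k$ and variance $\nu_k^2=O(1)$.

After a rotation, the centered part of $M_k/D$ is $\sum_j\{a_jz_j+b_j(z_j^2-1)\}$, with independent standard normal $z_j$ and $\max_j|b_j|=O(\lambda/D)\to0$. Its characteristic function at $x$ is therefore $\exp(-\nu_k^2x^2/2)+o(1)$. Taking expectations gives the result. ∎

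### Proof of Theorem 4

The slope of $\mathsf Ep$ in $\alpha$ can tend to zero, so continuity alone does not locate the root. The next lemma shows that a shift changes the mean by an amount at least comparable to the variance.

**Lemma A.4.** Let $F$ be nonincreasing and 1-Lipschitz, and let $\Theta=F(\sigma Z+X)$, where $X$ is square integrable. Fix $\gamma\in(0,1]$, and let $\sigma$ lie in a fixed compact subset of $(0,\infty)$. There are positive constants $K_1,K_2$, not depending on $F$, $X$ or $\sigma$, such that
$$\operatorname{var}\Theta\le K_1\min\big\{\mathsf E\Theta-\mathsf EF(\sigma Z+3\gamma),\ \ \mathsf EF(\sigma Z-3\gamma)-\mathsf E\Theta\big\}+K_2N_{\gamma/2}(X).$$

*Proof.* Put $F_j=F(\sigma Z+j\gamma)$ and $\iota=(|X|-\gamma)_+$, so that $\mathsf E(\iota+\iota^2)\le KN_{\gamma/2}(X)$. The variable $J=\Theta-F_1+\iota$ lies in $[0,2+2\iota]$. Hence $J^2\le2J+4(\iota+\iota^2)$. Also $0\le F_1-F_2\le\min(1,F_1-F_3)$. Since $\Theta-F_2=J-\iota+(F_1-F_2)$,
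$$\mathsf E(\Theta-F_2)^2\le K\{\mathsf EJ+\mathsf E(F_1-F_3)+\mathsf E(\iota+\iota^2)\}.$$
Shifting the normal density and using $\cosh\ge1$ gives
$$\mathsf E(F_1-F_3)=\mathsf E\Big[|F'(\sigma Z+2\gamma)|\int_{-\gamma}^{\gamma}e^{yZ/\sigma-y^2/(2\sigma^2)}dy\Big]\ge2\gamma e^{-\gamma^2/(2\sigma^2)}\,\mathsf E|F'(\sigma Z+2\gamma)|.$$
The Gaussian Poincaré inequality states that $\operatorname{var}F_2\le\sigma^2\mathsf EF'(\sigma Z+2\gamma)^2$. As $|F'|\le1$, we obtain $\operatorname{var}F_2\le K\mathsf E(F_1-F_3)$.

The terms $\mathsf EJ$ and $\mathsf E(F_1-F_3)$ are nonnegative, and their sum is $\mathsf E\Theta-\mathsf EF_3+\mathsf E\iota$. This proves the first bound. The second follows on replacing $F(x)$ by $-F(-x)$ and $(Z,X)$ by $(-Z,-X)$. ∎

We now prove the theorem. By Assumption 2, $\lambda=O(1)$, $s_\pm\asymp1$ and $\varpi_k=O(1/D)$. Write $t,h,\bar r,\langle\cdot\rangle$ for the quantities of the negative class, and put
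$$U=t^2\langle u^2\rangle,\qquad \tau=t/D\in(0,1].$$
Then $\tau D^2=T_-\to\infty$, and $n_-\tau=\operatorname{tr}\boldsymbol\Sigma_-/D^2$ is bounded away from zero. In case (b), $\tau$ itself is bounded away from zero.

*Step 1: The training margins nearly satisfy (2).* By Lemma A.3, $R_+\le R/2+O(1/D)$. By the Cauchy–Schwarz inequality, $R_-=O(\sqrt U/t)$. Hence $R=O(\sqrt U/t+1/D)$. Since $U\le tQ_-\le2tR$, we obtain
$$U=O(1),\qquad R\tau=o(U+\tau),\qquad (1+R^2)/D^2=o(U+\tau).\tag{A.6}$$
For the second bound we used $\sqrt U/D=(U\tau/T_-)^{1/2}$.

For $i$ in class $k$, let $\eta_i=\boldsymbol\Delta'\boldsymbol\varepsilon_i/D-t_ku_i$. Because $\boldsymbol\Delta/D=\sum_jt_{y_j}u_j\boldsymbol\varepsilon_j/\operatorname{tr}\boldsymbol\Sigma_{y_j}$, Theorem 1 and Assumption 1(ii) give
$$\sum_{i=1}^n\eta_i^2=o(n_-U+n_+t_+Q_+).\tag{A.7}$$
In the positive class, $(L/D)(r_i-m_+)=\mathbf v_0'\boldsymbol\varepsilon_i/D+t_+u_i+\eta_i$. Multiplying by $u_i$ and averaging gives
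$$\{1-o(1)\}Q_+\le R_++\langle|u\eta|\rangle_+\le Q_+/2+O(1/D)+\langle\eta^2\rangle_+/t_+ .$$
Since $n_+t_+\asymp n_-t$, it follows that $n_+t_+Q_+=O(n_-\tau+\sum_i\eta_i^2)$. Substitution in (A.7) yields
$$\langle\eta^2\rangle=o(U+\tau).\tag{A.8}$$

In the negative class, $r_i=\bar r+(D/L)(\xi_i+tu_i+\eta_i-\langle\eta\rangle)$. Here $D/L-1=O\{(1+R)/D\}=o(1)$, $\langle\xi^2\rangle=O(1)$ and $\vartheta/t\to1$. By (A.6) and (A.8), $r-\bar r-\xi-\vartheta u$ has mean square $o(U+\tau)$. In both cases (a) and (b), Lemma A.2 gives $N_\gamma(\xi-s_-Z)=o(\tau)$ and $(\sigma-s_-)^4=o(\tau)$. Therefore
$$r=\bar r+\sigma Z+\vartheta u+X,\qquad N_\gamma(X)=o(U+\tau)\quad\text{for every }\gamma>0.\tag{A.9}$$

*Step 2: $\alpha-\bar r=o(h_+/D)$.* Let $p^*$ and $h^*=(\hat D-\alpha)/\rho$ be the solution of (2) and (3). By Lemma A.3(iii),
$$h^*/h=1-(\alpha-\bar r)/h_++O(R/D).$$
Suppose that $\alpha-\bar r\ge20\gamma h_+/D$ along a subsequence, for some $\gamma\in(0,1]$. Then $\alpha-\bar r\ge5\gamma$. For a large enough constant $K$,
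$$(h^*/h)^2\le1+\kappa,\qquad\text{where }\kappa=(KR-\gamma)/D\to0 .$$
By (A.6), $\kappa\vartheta=-\gamma\tau+o(U+\tau)$. In particular, $|\kappa\vartheta|\le2\gamma$ eventually. Define
$$\Theta=(1+\kappa)\vartheta p,\qquad F(x)=\psi\big(\bar r-\vartheta-\kappa\vartheta+x;\ (1+\kappa)\vartheta h^2\big).$$
Since $\Theta\max(c,r)^2=(1+\kappa)\vartheta h^2$, (A.9) gives the exact identity
$$\Theta=F(\sigma Z+X-\kappa\vartheta u).$$
Here $N_{\gamma/2}(X-\kappa\vartheta u)=o(U+\tau)$, $\mathsf E\Theta=\vartheta+\kappa\vartheta$ and $\operatorname{var}\Theta=\{1+o(1)\}U$. On the other hand, (4) and the monotonicity of $\psi$ give
$$\vartheta p^*\le F(\sigma Z+\alpha-\bar r+\kappa\vartheta)\le F(\sigma Z+3\gamma),$$
so $\mathsf EF(\sigma Z+3\gamma)\ge\vartheta$. Lemma A.4 now yields
$$U+K_1\gamma\tau\le o(U+\tau),$$
which is impossible because $\tau>0$.

If instead $\alpha-\bar r\le-20\gamma h_+/D$, take $\kappa=(\gamma-KR)/D$. Then $(h^*/h)^2\ge1+\kappa$, $\kappa\vartheta=\gamma\tau+o(U+\tau)$ and $\vartheta p^*\ge F(\sigma Z-3\gamma)$. The second bound in Lemma A.4 gives the same contradiction.

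*Step 3: The change of direction is negligible at the class means.* We have $\boldsymbol\Delta'\bar{\boldsymbol\varepsilon}_-/D=\langle\eta\rangle=o(1)$ and $\boldsymbol\omega_0'\bar{\boldsymbol\varepsilon}_-=t+O(1)$. Lemma A.3(ii) and (A.6) give
$$(\boldsymbol\omega-\boldsymbol\omega_0)'\bar{\boldsymbol\varepsilon}_-=o(1).\tag{A.10}$$
We claim also that
$$(\boldsymbol\omega-\boldsymbol\omega_0)'\boldsymbol\delta=o(1+|m_+|).\tag{A.11}$$
If $t(h+t)^2\to\infty$, then $R\to0$ and the claim holds. Passing to subsequences, we may therefore assume that $t(h+t)^2$ is bounded.

Put $H=\max(h,t^{-1/3})$. Then $t$, $1/H$, $tH$ and $tH^2$ are bounded. The definition of $B_-$ and Lemma A.3 give
$$R=O\{1/(tH^2)\},\qquad 1/(tH^2)\le t^{-1/3}\le\min(H,D^{1/3}).$$
The second bound in (A.5) gives $\|u\|_{4/3}=O\{(tH)^{-1/2}\}$ in the negative class. The third gives $\|u\|_{4/3}=O(1)$ in the positive class, because $Q_+=O(D^{1/3})$, $h_+\ge D/4$ and $t_+\ge1/D$. By Hölder's inequality and Lemma A.1(i),
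$$|\boldsymbol\Delta'\boldsymbol\delta|/L=O\big\{\|\boldsymbol\delta\|D^{-1}(tH)^{-1/2}\big\}=O\big[\{g/(T_-H)\}^{1/2}\big].$$
Also $|\boldsymbol\omega_0'\boldsymbol\delta|R/D=O\{(1+g)/(T_-H^2)\}$. Hence $(\boldsymbol\omega-\boldsymbol\omega_0)'\boldsymbol\delta=o(1+g/H)$.

By (A.2), (A.4) and (A.10), $m_-\le h+Q_-+O(1)\le KH$. Thus $m_+=\boldsymbol\omega'\boldsymbol\delta-m_-\ge g/2-KH$. This gives $g/H=O(1+|m_+|)$ and proves (A.11).

*Step 4: The error probabilities.* By Lemma A.3(iii) and (A.2), $h_+=m_++O(D)=-m_-+O(D)$. Step 2 therefore gives $\alpha-\bar r=o(1+|m_k|)$ for both $k$. Combining this with (A.2), (A.10) and (A.11), we obtain
$$\pm f_\alpha(\boldsymbol\mu_\pm)=m_\pm+o(1+|m_\pm|).$$
Since $\lambda\|\boldsymbol\omega-\mathbf v_0/D\|^2\to0$, Lemma A.1(iii) gives $e_k=\Phi(-m_k/s_k)+o(1)$. Changing $m_k$ by $o(1+|m_k|)$ changes this value by $o(1)$. ∎

### Proof of Corollary 5

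Now $n_0\to\infty$. Lemma A.1(ii) gives, uniformly in $\alpha$,
$$f_\alpha(\boldsymbol\mu_-)=t_--\alpha+o_P(1),\qquad f_\alpha(\boldsymbol\mu_+)=D-t_+-\alpha+o_P(1).$$
By Lemmas A.1 and A.2, $\hat D-D$, $\hat t_k-t_k$ and $\hat s_k-s_k$ are $o_P(1)$. Theorem 4 gives (6).

For the version without hats, it remains to replace $\hat D$ by $D$ in (3). If $\hat D$ increases by $x>0$, then $\mathsf Ep\ge1$ at the old root $\alpha$ and $\mathsf Ep\le1$ at $\alpha+x$. So the root is 1-Lipschitz in $\hat D$, and the replacement changes it by $o_P(1)$. ∎

### Proof of Theorem 6

The two numerators in (6) sum to $-\hat g$. The larger of the two arguments of $\Phi$ is therefore at least $-\hat g/(\hat s_++\hat s_-)$, and both equal this value when $\alpha=\hat\alpha$. Since $\hat g=g+o_P(1)$ and $\hat s_k=s_k+o_P(1)$, the lower bound follows.

By construction, the weights of Section 2.3 make $\hat\alpha$ the root of (2) and (3). It remains to check that Corollary 5 applies to them. The variable $r=\hat\alpha+\hat s_-Z+\hat t_-(p-1)$ has mean $\hat\alpha$ and is $\hat s_-$-Lipschitz in $Z$, so $\mathsf E|r-\hat\alpha|\le\hat s_-$. By Jensen's inequality,
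$$h=\{\mathsf E\max(c,r)^{-2}\}^{-1/2}\le\mathsf E\max(c,r)\le\max(c,\hat\alpha)+\hat s_-\le D/2+O_P(1).$$
Hence $\rho=(\hat D-\hat\alpha)/h\ge1-o_P(1)$, and $\rho D/(1+\rho)\ge\{1-o_P(1)\}\chi c$. With probability tending to 1, $(\rho,c)$ thus lies in the set $\mathcal A$ defined with $\chi^{1/2}$ in place of $\chi$. Corollary 5 holds for both labelings, and so for the labeling chosen by the scheme. ∎
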